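# Minimax Optimality of Reduced $K$-means Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced $k$-means (RKM) clustering estimates a partition into $k$ clusters together with a $q$-dimensional subspace containing their centers. This paper determines what the simultaneous estimation gains. For a balanced Gaussian mixture of $n$ objects in $\mathbb R^p$ with $n\gtrsim kq$, the smallest squared distance between centers that allows a small fixed misclassification rate is shown to be of order $\ell+\sqrt{pq\ell/n}$, where $\ell=\min\{q,\log k\}$. RKM clustering attains this order without any eigengap condition. Bounds are given for every error level down to exact recovery, and they match up to constants outside one narrow range. For small $q$, the optimal error decays only polynomially in the separation until it is of order $1/k$. Moreover, there are mixtures with spherical noise that RKM clusters accurately, although conventional $k$-means and any prescribed rule based on the leading principal components both fail. The gap is polynomial in $k$.

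## 1. Introduction

When many variables are recorded, the differences between clusters are often confined to a few directions. A common practice, called tandem clustering, is to compute some principal components and then cluster their scores. Chang (1983) and Arabie & Hubert (1994) warned that these components can miss the clusters. De Soete & Carroll (1994) therefore proposed reduced $k$-means (RKM) clustering, which minimizes
$$
\sum_{i=1}^n\min_{1\le a\le k}\|X_i-Af_a\|^2 \tag{1}
$$
over $f_1,\dots,f_k\in\mathbb R^q$ and $p\times q$ matrices $A$ with orthonormal columns.

Terada (2014) established the strong consistency of RKM for fixed $p$, $k$ and $q$, building on Pollard (1981), and left the rate of convergence of the estimators for future work. His theorem concerns convergence to the population minimizers of (1). It does not say when the true clusters are recovered, or whether RKM recovers them when its competitors cannot. Comparisons with related methods have relied mainly on algebraic decompositions and simulation (Timmerman et al., 2010; see Di Nuzzo & Farnè, 2026, for a recent account).

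Much more is known for Gaussian mixtures with unrestricted centers. Let $\Delta$ be the smallest distance between centers. Even, Giraud & Verzelen (2024) proved that the minimal separation for clustering is
$$
\Delta^2\asymp\log k+\sqrt{pk\log k/n}, \tag{2}
$$
and that conventional $k$-means attains it, with exponentially decaying error above it. This remains the benchmark (Carpentier & Verzelen, 2026). Related results are due to Banks et al. (2018), Giraud & Verzelen (2018), X. Chen & Yang (2021), Löffler et al. (2021), Ndaoud (2022) and J. Chen & Yang (2026). These thresholds do not improve when the centers span few dimensions. In the low-rank mixture model of Lyu & Xia (2022), each center is itself a low-rank matrix, which is a different constraint.

In this paper, the counterpart of (2) is determined for centers in an unknown $q$-dimensional subspace, and RKM is shown to attain it. For example, if $p\ge n\ge k^2$, $q\ge16\log k$ and $k$ is large, a small fixed error requires the following worst-case separations.

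| Method | Required $\Delta^4$ |
|---|---|
| Best possible method, and RKM | $\asymp pq\log k/n$ |
| Any rule using only the first $q$ principal components | $\gtrsim pq^2/n$ |
| Conventional $k$-means | $\asymp pk\log k/n$ |

To our knowledge, these are the first optimality and separation results for RKM. The advantage over tandem clustering is not caused by masking variables of large variance. It occurs with spherical noise, for which the population principal subspace is correct.

The main difficulty is that the subspace may be impossible to estimate by principal components, and the centers may be arbitrarily ill-conditioned. Perturbation bounds for singular vectors are therefore unavailable. Instead, we compare the objective at two partitions by rotating one into the other, adapting the Gaussian rotation argument of Maurey and Pisier (Pisier, 1986).

Section 2 rewrites the RKM objective, and Section 3 introduces the model. The increments of the objective are bounded in Section 4. Section 5 states the upper and lower bounds, and Section 6 proves the upper bound. Section 7 compares RKM with its two competitors. The lower bounds are proved in the appendices.

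## 2. Reduced $k$-means clustering

Let $X$ be the $n\times p$ data matrix. For a labeling $y$ of the objects, let $P_y$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that are constant on the classes of $y$. Write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. By the Eckart–Young theorem, the minimum of $\sum_i\|X_i-Af_{y_i}\|^2$ over $A$ and $f$ is $\|X\|_F^2-\Psi(P_y)$, where
$$
\Psi(P):=\sum_{j\le q}\sigma_j(PX)^2 .
$$
Splitting a class does not decrease $\Psi$. We therefore define the **RKM partition** $\hat z$ as any measurable maximizer of $\Psi(P_y)$ over labelings with $k$ nonempty classes. No constraint is placed on the class sizes.

**Conventional $k$-means** maximizes $\|P_yX\|_F^2$ over the same set. A **tandem rule with $d$ components** is any clustering rule, possibly randomized, that uses the data only through the best rank-$d$ approximation of $XX^T$. This is the Gram matrix of the first $d$ principal scores. The definition includes $k$-means applied to the raw, whitened or shrunken scores.

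## 3. Preliminaries

Let $2\le q\le\min\{k,p\}$ and $s:=n/k$. We observe
$$
X_i=\mu_{z_i}+E_i\qquad(i=1,\dots,n),
$$
where the $E_i$ are independent $N(0,I_p)$ vectors. In matrix form, $X=M+E$.

Fix $\alpha\ge2$. The parameter space $\Xi(\Delta)$ consists of all $(\mu,z)$ such that:

- $\mu_1,\dots,\mu_k$ lie in a linear subspace of dimension at most $q$;
- $\|\mu_a-\mu_b\|\ge\Delta$ for $a\ne b$;
- every cluster size $n_a$ lies in $[s/\alpha,\alpha s]$.

The misclassification rate and the minimax risk are
$$
\operatorname{err}(y,z):=\frac1n\min_{\pi}\#\{i:\pi(y_i)\ne z_i\},\qquad
\mathcal R(\Delta):=\inf_{\hat y}\sup_{\Xi(\Delta)}\mathbb E\operatorname{err}(\hat y,z),
$$
where $\pi$ runs over the permutations of $[k]$. For a target error $\varepsilon\in(0,1/2]$, put
$$
r:=\min\{k,q/\varepsilon\},\qquad \ell:=\min\{q,\log k\},\qquad \kappa:=\max\Big\{0,\log\frac1{\varepsilon k}\Big\}.
$$
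The letters $c$ and $C$ denote positive constants that depend only on $\alpha$ and may change from line to line.

We use the standard inequalities of Weyl, Ky Fan and von Neumann, and Mirsky's theorem that a truncated singular value decomposition is a best low-rank approximation in every unitarily invariant norm (Bhatia, 1997). We also use the following facts about a matrix $\Gamma$ with independent $N(0,1)$ entries (Vershynin, 2018).

**(G1)** For $x\ge1$, a $1$-Lipschitz function of $\Gamma$ is within $C\sqrt x$ of its mean in $L^x$. The Frobenius distance from $\Gamma$ to a set of probability at least $1/2$ has $L^x$ norm at most $C\sqrt x$.

**(G2)** If $\Gamma$ has $k$ rows and $0\preceq B\preceq I$, then
$$
\mathbb E\|\Gamma B^{1/2}\|_{op}\le\sqrt k+\sqrt{\operatorname{tr}B},\qquad
\mathbb E\|\Gamma B\Gamma^T-(\operatorname{tr}B)I\|_{op}\le C\big(k+\sqrt{k\operatorname{tr}B}\big).
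$$

**(G3)** If $\Gamma$ is $n\times p$ with $n\le p$, its singular values lie within $\sqrt n+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$. The smallest has mean at least $\sqrt p-\sqrt n$.

## 4. The increments of the objective function

In this section and in Section 6, the noise may have any common covariance $\Sigma\preceq I$, and $p$ stands for $\operatorname{tr}\Sigma$. The ambient dimension plays no role. For a projection $P$ of rank $k$, define
$$
L(P):=\|(I-P)M\|_F^2,\qquad \xi(P):=\Psi(P)-\|PM\|_F^2-2\langle PM,E\rangle .
$$
We abbreviate $L(P_y)$ and $\xi(P_y)$ to $L(y)$ and $\xi(y)$. Since $P_zM=M$,
$$
\Psi(P_y)-\Psi(P_z)=-L(y)-2\langle(I-P_y)M,E\rangle+\xi(y)-\xi(z). \tag{3}
$$

**Proposition 1.** *Let $P_0,P_1$ be fixed orthogonal projections of rank $k$ with $L(P_0),L(P_1)\le L$. Let $\theta_1\ge\dots\ge\theta_k$ be the principal angles between their ranges, and let $\rho:=\sum_{j\le q}\theta_j^2$. For $x\ge1$, put*
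$$
\beta:=\rho\,(k+\sqrt{kp})+\sqrt{(k+p)\rho x}+\theta_1x .
$$
*Then, with probability at least $1-e^{-x}$,*
$$
|\xi(P_1)-\xi(P_0)|\le C\big(\sqrt{L\beta}+\beta\big).
$$

*Proof.* Let $\Theta=\operatorname{diag}(\theta_j)$. Principal vectors give $n\times k$ matrices $U,V$ with $U^TV=0$ such that
$$
U_t:=U\cos t\Theta+V\sin t\Theta
$$
is an orthonormal basis of the range of $P_0$ at $t=0$ and of the range of $P_1$ at $t=1$. Here the $j$th column of $V$ is zero if $\theta_j=0$, and the other columns are orthonormal. With $V_t:=-U\sin t\Theta+V\cos t\Theta$, we have $\dot U_t=V_t\Theta$ and $U_t^TV_t=0$.

Each nonzero column of $V_t$ is a combination of the corresponding columns of $V_0$ and $V_1$. The coefficients are $\sin((1-t)\theta_j)/\sin\theta_j$ and $\sin(t\theta_j)/\sin\theta_j$, and both lie in $[0,1]$. Hence
$$
\|V_t^TM\|_F\le\|V_0^TM\|_F+\|V_1^TM\|_F\le2\sqrt L. \tag{4}
$$

Put $N=U_t^TM$, $Z=U_t^TE$ and $Y=N+Z$. Let $\Pi$ be a measurably chosen projection onto $q$ leading left singular vectors of $Y$. The function $t\mapsto\Psi(U_tU_t^T)$ is the maximum of $\|\Pi'Y\|_F^2$ over projections $\Pi'$ of rank $q$. It is therefore Lipschitz, with derivative $2\langle\Pi Y,\dot Y\rangle$ almost everywhere. Consequently,
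$$
\frac{d}{dt}\xi(U_tU_t^T)=2\langle\Pi Y-N,\dot Z\rangle-2\langle(I-\Pi)Y,\dot N\rangle. \tag{5}
$$

We bound the $L^x$ norm of each term for fixed $t$. We may assume $\theta_1>0$. Consider the unitarily invariant norm
$$
\|B\|_\theta:=\Big(\sum_{j\le q}\theta_j^2\sigma_j(B)^2\Big)^{1/2}\le\min\{\sqrt\rho\,\|B\|_{op},\ \theta_1\|B\|_F\}.
$$
If $B$ has $k$ rows and rank at most $2q$, von Neumann's inequality gives $\|\Theta B\|_F^2\le2\|B\|_\theta^2$.

*First term.* The matrix $\dot Z=\Theta V_t^TE$ is independent of $Z$. Given $Z$, the variable $\langle\Pi Y-N,\dot Z\rangle$ is thus centered Gaussian, with variance at most $2\|\Pi Y-N\|_\theta^2$. Since $N$ has rank at most $q$, Mirsky's theorem gives
$$
\|\Pi Y-N\|_\theta\le\|\Pi Y-Y\|_\theta+\|Z\|_\theta\le2\|Z\|_\theta .
$$
By (G1) and (G2), $\|Z\|_\theta$ has $L^x$ norm at most $C\sqrt{\rho(k+p)}+C\theta_1\sqrt x$. The first term of (5) therefore has $L^x$ norm at most $C\beta$.

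*Second term.* Let $R$ project onto the span of the centers. Since $\dot N=\Theta V_t^TMR$, (4) gives
$$
|\langle(I-\Pi)Y,\dot N\rangle|\le C\sqrt L\,\|(I-\Pi)YR\|_\theta .
$$
Put $S=YRY^T$ and $W=Z(I-R)Z^T-\tau I$, where $\tau=\operatorname{tr}((I-R)\Sigma)$. Then $S+W=YY^T-\tau I$, so $\Pi$ is a leading spectral projection of $S+W$. Since $S$ has rank at most $q$, Weyl's inequality bounds the $j$th largest eigenvalue of $(I-\Pi)(S+W)(I-\Pi)$ by $\sigma_j(W)$. The same bound holds for $-(I-\Pi)W(I-\Pi)$. Adding these two matrices and using Ky Fan's inequality, we obtain
$$
\|(I-\Pi)YR\|_\theta^2\le2\sum_{j\le q}\theta_j^2\sigma_j(W).
$$

By (G1) and (G2), we can write $Z=Z'+Z''$, where $\|Z'\|_{op}\le C\sqrt{k+p}$, the matrix $W$ formed from $Z'$ has operator norm at most $C(k+\sqrt{kp})$, and $\|Z''\|_F$ has $L^{2x}$ norm at most $C\sqrt x$. Expanding $W$ yields
$$
\sum_{j\le q}\theta_j^2\sigma_j(W)\le C\rho(k+\sqrt{kp})+C\theta_1\sqrt{\rho(k+p)}\,\|Z''\|_F+\theta_1^2\|Z''\|_F^2 .
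$$
The right side has $L^x$ norm at most $C\beta$. The second term of (5) thus has $L^x$ norm at most $C\sqrt{L\beta}$.

Integrating (5) and applying the inequalities of Minkowski and Markov completes the proof. ∎

The subspace has already been optimized in $\Psi$. Proposition 1 therefore requires a union bound over partitions only, and none over subspaces.

## 5. The optimality theorem

Define
$$
D(\varepsilon):=\ell+\log\frac1\varepsilon+\sqrt{\frac{p\,r\,(\ell+\kappa)}{n}} .
$$

**Theorem 1.** *Suppose that $0<\varepsilon\le1/2$, $n\ge kr$ and $\Delta^2\ge C\,D(\varepsilon)$. Then, for every $(\mu,z)\in\Xi(\Delta)$, the RKM partition satisfies*
$$
\mathbb E\operatorname{err}(\hat z,z)\le\varepsilon\qquad\text{and}\qquad
\mathbb P\{\operatorname{err}(\hat z,z)>\varepsilon\}\le e^{-\varepsilon n\ell}.
$$
*The same holds for any noise covariance $\Sigma\preceq I$, with $p$ replaced by $\operatorname{tr}\Sigma$.*

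For fixed $\varepsilon$, the sample size condition asks that $n$ be of the order of $kq$, the number of coordinates of the reduced centers. The condition $n\ge k^2$ suffices for every $\varepsilon$. The choice $\varepsilon=n^{-2}$ then gives exact recovery with probability at least $1-1/n$. Note also that $q$ need only be an upper bound on the true dimension.

For the converse, let $D_*(\varepsilon)$ be obtained from $D(\varepsilon)$ by replacing the $\ell$ under the square root with
$$
\ell_*:=\min\{q,\log(q+\varepsilon k)\}.
$$

**Theorem 2.** *There is an absolute constant $\varepsilon_0>0$ such that, if $0<\varepsilon\le\varepsilon_0$, $n\ge2k$ and $\Delta^2\le c\,D_*(\varepsilon)$, then $\mathcal R(\Delta)>\varepsilon$.*

The proof is given in Appendix A. Comparing $\ell+\kappa$ with $\ell_*+\kappa$ gives the following.

**Corollary 1.** *Fix $\gamma\in(0,1)$, and let $\varepsilon\le\varepsilon_0$ and $n\ge kr$. Suppose that at least one of the conditions*
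$$
q\le1/\gamma,\qquad q\ge k^\gamma,\qquad \varepsilon\ge k^{-1+\gamma},\qquad \varepsilon\le k^{-1-\gamma}
$$
*holds. Then $\inf\{\Delta^2:\mathcal R(\Delta)\le\varepsilon\}\asymp D(\varepsilon)$, with constants depending only on $\alpha$ and $\gamma$, and RKM attains this order. If none of them holds, the two bounds differ by a factor of at most $C\sqrt{\ell/\log q}$.*

For small fixed $\varepsilon$, we have $\ell_*\asymp\ell$ for all $k$ and $q$, and the minimal separation is
$$
\Delta^2\asymp\min\{q,\log k\}+\sqrt{pq\min\{q,\log k\}/n}.
$$
At $q=k$ this agrees with (2). The first term also appears in work on estimating the centers of mixtures in low dimension (Regev & Vijayaraghavan, 2017).

For bounded $q$, as when RKM is used to draw a biplot, the result is sharp for every $\varepsilon\le\varepsilon_0$:
$$
\Delta^2\asymp\log\frac1\varepsilon+
\begin{cases}
\sqrt{\dfrac{p}{n\varepsilon}}, & \varepsilon\ge1/k,\\[3mm]
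\sqrt{\dfrac{pk}{n}\log\dfrac{e}{\varepsilon k}}, & \varepsilon<1/k .
\end{cases}
$$
In the first range, the number of clusters has disappeared. When the square root dominates, the optimal error is of order $p/(n\Delta^4)$, and exponential decay begins only at error $1/k$. The reason is that one direction of the subspace may serve to separate only a fraction $\varepsilon$ of the objects, and it must then be learned from those objects alone.

## 6. Proof of Theorem 1

Put
$$
C_1:=4(1+\alpha^2),\qquad w:=\max\{1,\varepsilon n\},\qquad h_0:=\frac{w}{2C_1},\qquad \omega:=\ell+\kappa .
$$
Let $\mathcal Y(h)$ be the set of partitions $y$ with $k$ nonempty classes and $L(y)\le h\Delta^2$. We first approximate each such partition by partitions that omit its small modifications of $z$.

**Lemma 1.** *Every $y\in\mathcal Y(h)$ satisfies $n\operatorname{err}(y,z)\le C_1h$. Moreover, for $h\ge h_0$ and $0<\delta\le1/(2\alpha)$, there are maps $y\mapsto y^\delta$ from $\mathcal Y(h)$ to $\mathcal Y(4h)$ such that:*

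1. *$y^\delta=y$ if $\delta<1/s$;*
2. *the principal angles between $P_z$ and $P_{y^\delta}$ satisfy $\sum_j\theta_j^2\le Ch/s$;*
3. *those between $P_{y^\delta}$ and $P_{y^{\delta/4}}$ satisfy $\theta_1^2\le C\delta$;*
4. *the logarithm of the number of distinct $y^\delta$ is at most $Ch\big(\omega+\log(1/\max\{\delta,\varepsilon\})\big)$.*

*Proof.* **Naming the classes.** For each class of $y$, average $\mu_{z_i}$ over the class and attach the class to a true center nearest to this average. If some classes are attached to $\mu_a$, name one of them $a$. Give the others the *extra* names $(a,1),(a,2),\dots$, and put $\mu_{(a,j)}:=\mu_a$. Let $y_i$ now denote the name of the class of $i$. The triangle inequality gives
$$
\sum_i\|\mu_{z_i}-\mu_{y_i}\|^2\le4L(y)\le4h\Delta^2. \tag{6}
$$

The number $m$ of extra names equals the number of centers with no class attached. Each such center contributes at least $\max\{1,s/\alpha\}\Delta^2$ to (6), so $m\le\min\{4h,4\alpha h/s\}$.

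Call $i$ *moved* if $y_i\ne z_i$. At most $4h$ objects have $\mu_{y_i}\ne\mu_{z_i}$. Every other moved object belongs to a true cluster that carries an extra name, and there are at most $m\alpha s$ of these. Hence at most $C_1h$ objects are moved, which proves the first assertion.

**The approximations.** For $a\in[k]$, let $t_a$ be the number of moved $i$ with $a\in\{z_i,y_i\}$. Call a name *heavy* if it is extra or if $t_a>\delta s$, and *light* otherwise. There are at most $C\min\{h,h/(\delta s),k\}$ heavy names. Define
$$
y_i^\delta:=\begin{cases}y_i&\text{if $z_i$ or $y_i$ is heavy},\\ z_i&\text{otherwise}.\end{cases}
$$
A heavy name has the same class under $y$ and $y^\delta$. A light name $a$ keeps at least $s/(2\alpha)$ unmoved objects under both. Thus $y^\delta$ has $k$ nonempty classes, and (6) gives $L(y^\delta)\le4h\Delta^2$. Property 1 is immediate.

For property 2, note that
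$$
\sum_j\sin^2\theta_j=\sum_{a\in[k]}\frac{\|(I-P_{y^\delta})\mathbf 1_{z=a}\|^2}{n_a}\le\sum_{a\in[k]}\frac{t_a}{n_a}\le\frac{Ch}s .
$$

For property 3, observe that $y^\delta$ and $y^{\delta/4}$ differ only at moved objects whose two names are both light at level $\delta$. Assign a real value $v_a$ to each name, and let $v,v'\in\mathbb R^n$ be the vectors induced by the two labelings. Then
$$
\|v-v'\|^2\le2\sum_{a\text{ light}}t_av_a^2\le4\alpha\delta\|v\|^2,
$$
so $\sin^2\theta_1\le4\alpha\delta$.

**Counting.** The heavy names are specified by a subset and a multiset of $[k]$, each of size at most $Ch$. Since $n\ge kr$, we have $k/h\le C/(\varepsilon r)\le Ce^\kappa$. There are therefore at most $e^{Ch(1+\kappa)}$ choices. Fix one.

Put $\delta'=\max\{\delta,\varepsilon\}$ and $\lambda=3\ell+\log(1/\delta')$. For every name $b$,
$$
\sum_{a\in[k]}e^{-\lambda\|\mu_a-\mu_b\|^2/\Delta^2}\le2. \tag{7}
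$$
If $\ell=\log k$, this is clear. If $\ell=q$, a volume comparison shows that at most $(2j+3)^q$ centers lie within $(j+1)\Delta$ of $\mu_b$. The sum is then at most $1+\sum_{j\ge1}(2j+3)^qe^{-3qj^2}\le2$.

Call a pair $(i,b)$ *allowed* if $b\ne z_i$ and at least one of $z_i,b$ is heavy. Give it the weight $\exp(-\lambda-\lambda\|\mu_{z_i}-\mu_b\|^2/\Delta^2)$. By (7), the pairs with a given heavy $b$ have total weight at most $2\alpha s\delta'$. So do the pairs with a given heavy value of $z_i$ and a light $b$. All allowed pairs together therefore have weight at most
$$
C\delta'\min\{h/\delta,n\}\le Ch .
$$

Define the weight of a labeling as the product of the weights of the pairs by which it differs from $z$. The labelings that use only allowed pairs have total weight at most $e^{Ch}$. By (6), each $y^\delta$ has weight at least $e^{-(C_1+4)\lambda h}$. Property 4 follows. ∎

We now prove the theorem. Write $D=D(\varepsilon)$, and fix $h=2^ih_0$ with $i\ge1$. Put
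$$
\delta_j:=4^{-j}\frac{\varepsilon r}{2\alpha q}\qquad(j\ge0).
$$
Then $\delta_0\le1/(2\alpha)$, and $\log(1/\delta_0)\le C+\log q+\kappa\le C\omega$.

Join $z$ to each $y\in\mathcal Y(h)$ by the chain $z,y^{\delta_0},y^{\delta_1},\dots$, which reaches $y$ after finitely many steps. By Lemma 1, there are at most $e^{C(j+1)h\omega}$ possibilities for the link ending at $y^{\delta_j}$. For each of them,
$$
\theta_1\le C2^{-j},\qquad \rho\le C4^{-j}\,hr/n .
$$
For $j=0$, the second bound follows from $\rho\le C\min\{q,h/s\}$. For $j\ge1$, it follows from $\rho\le Cq\delta_j$. In both cases we use $h\ge c\varepsilon n$.

Apply Proposition 1 to every such link, with $L=4h\Delta^2$ and $x=C'(j+1)h\omega$ for a large constant $C'$. Since $kr\le n$, the corresponding value of $\beta$ is at most
$$
C(j+1)2^{-j}h\Big(\omega+\sqrt{pr\omega/n}\Big)\le C(j+1)2^{-j}hD .
$$
Summing over the chain gives
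$$
\max_{y\in\mathcal Y(h)}|\xi(y)-\xi(z)|\le Ch\big(\Delta\sqrt D+D\big). \tag{8}
$$

Properties 1 and 4 also give $\log\#\mathcal Y(h)\le ChD$. Each $\langle(I-P_y)M,E\rangle$ is centered Gaussian with variance at most $h\Delta^2$, so
$$
\max_{y\in\mathcal Y(h)}|\langle(I-P_y)M,E\rangle|\le Ch\Delta\sqrt D. \tag{9}
$$
For large enough constants, the union bound shows that (8) and (9) hold together with probability at least $1-\exp(-2^{i+2}w\omega)$.

Suppose that they hold and that $\Delta^2$ is a sufficiently large multiple of $D$. Then the right side of (3) is negative for every $y$ with $h\Delta^2/2\le L(y)\le h\Delta^2$. Such a $y$ cannot be $\hat z$.

Finally, if $\operatorname{err}(\hat z,z)>\varepsilon/2$, then $n\operatorname{err}(\hat z,z)\ge w/2$, and Lemma 1 gives $L(\hat z)\ge h_0\Delta^2$. Thus $\hat z$ lies in one of the shells above. In the $i$th shell, its error is at most $2^{i-1}w/n$. Summing over $i$ yields
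$$
\mathbb P\{\operatorname{err}(\hat z,z)>\varepsilon/2\}\le e^{-w\omega},\qquad
\mathbb E\operatorname{err}(\hat z,z)\le\frac\varepsilon2+\frac{w}{2n}e^{-w\omega}.
$$
If $\varepsilon n\ge1$, then $w/n=\varepsilon$. Otherwise $w=1$ and $e^{-\omega}\le\varepsilon k\le\varepsilon n$. In both cases the expectation is at most $\varepsilon$. ∎

## 7. Comparison with tandem and conventional $k$-means clustering

Theorem 1 leaves open whether simpler methods do equally well. The next theorem shows that they do not.

**Theorem 3.** *There are absolute constants $c,\varepsilon_1,k_0>0$ with the following property. Let $k\ge k_0$, $16\log k\le q\le k$ and $p\ge n\ge k^2$. For every $\Delta>0$, there is a prior on $\Xi(\Delta)$ under which:*

1. *every tandem rule with $d\le n$ components has error greater than $\varepsilon_1$ with probability at least $9/10$, provided that*
$$
\Delta^4\le c\,\frac{pq}{n}\min\Big\{q,\ \frac nd\log k\Big\};
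$$
2. *conventional $k$-means has error greater than $\varepsilon_1$ with probability at least $9/10$, provided that*
$$
\Delta^4\le c\,\frac{pk\log k}{n}.
$$

The proof is given in Appendix B.

Fix a small $\varepsilon<\varepsilon_1$, and take $\Delta^4=Cpq\log k/(n\varepsilon)$. By Theorem 1, RKM has expected error at most $\varepsilon$ throughout $\Xi(\Delta)$. If $\log k\ll q\ll k$, Theorem 3 provides, for any tandem rule with $d=o(n)$ components, a single mixture on which both that rule and conventional $k$-means fail. A tandem rule can thus match RKM only by keeping a positive fraction of all $n$ components. For $q\asymp\sqrt{k\log k}$ and $d=q$, both competitors need a value of $\Delta^4$ that is larger by a factor of order at least $\sqrt{k/\log k}$.

The scale $pq^2/n$ is that of the spectral transition of Baik et al. (2005). Part 1 shows that, below this scale, no later processing of the leading scores recovers the partition. This does not conflict with the result of Cohen et al. (2015) that leading components approximately preserve the clustering objective, since here most of the objective is noise.

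## 8. Conclusion

For balanced Gaussian mixtures with centers in a $q$-dimensional subspace, RKM clustering attains the minimax separation at every small fixed error level, and at all error levels covered by Corollary 1. The restriction to a subspace replaces $k$ by $\min\{k,q/\varepsilon\}$ in the cost of high dimensionality. Neither tandem clustering nor conventional $k$-means achieves this in general.

Three questions remain. First, a gap of at most $C\sqrt{\ell/\log q}$ is left when $\varepsilon=k^{-1+o(1)}$ and $1\ll q=k^{o(1)}$. Second, Theorem 1 does not cover $n<kr$. Third, as in Terada (2014), the results concern the global minimizer of (1). The low-degree lower bounds of Even et al. (2024) for unrestricted centers suggest that efficient algorithms may need a larger separation.

## Appendix A. Proof of Theorem 2

The arguments adapt the testing method of Ndaoud (2022) and the information-theoretic approach of Banks et al. (2018) and Even et al. (2024). The additional ingredient is to reserve the unknown directions for a subset of the clusters.

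### A.1 A prior on the labels

Start from a labeling with cluster sizes $\lfloor s\rfloor$ or $\lceil s\rceil$. Choose $B$ disjoint *blocks* of $m$ clusters each. In every cluster of a block, select and number $u:=\lfloor s/2\rfloor\ge s/4$ *free* objects. The free objects of one block that carry the same number form a *layer*. Permute the labels uniformly and independently within each layer. This preserves the cluster sizes, and there are $N:=Bmu$ free objects.

At least half of every cluster keeps its label. Hence any two labelings in the support satisfy $n\operatorname{err}(z,z')\ge d_H(z,z')/2$, where $d_H$ is the Hamming distance. Given an estimator $\hat y$, let $\tilde z$ be a labeling in the support nearest to it in $\operatorname{err}$. The triangle inequality gives
$$
d_H(\tilde z,z)\le4n\operatorname{err}(\hat y,z). \tag{10}
$$

The number $T$ of fixed points of a uniform permutation of $[m]$ satisfies $\mathbb E\,m^T\le e^{m-1}$. Thus, for $m\ge e^4$ and every $z'$ in the support,
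$$
\mathbb P\{d_H(z,z')\le N/2\}\le e^Nm^{-N/2}\le m^{-N/4}. \tag{11}
$$
Let $I$ be the mutual information between $z$ and the data used by $\hat y$. Fano's inequality for Hamming balls (Duchi & Wainwright, 2013), together with (10) and (11), gives
$$
\mathbb P\Big\{\operatorname{err}(\hat y,z)\le\frac N{8n}\Big\}\le\frac{4(I+\log2)}{N\log m}. \tag{12}
$$

Let $e_1$ be the first coordinate vector. In the next two lemmas, each block and each cluster outside the blocks is assigned its own integer multiple of $\Delta e_1$, called its *base point*. Clusters outside the blocks are centered at their base points.

### A.2 Blocks of two clusters

**Lemma 2.** *There is an absolute constant $c_0>0$ such that, for every integer $1\le B\le k/2$,*
$$
\mathcal R(\Delta)\ge c_0\frac Bk\exp\big(-C\min\{\Delta^2,\ Bs\Delta^4/p\}\big).
$$

*Proof.* Take $m=2$. Draw $v$ uniformly from the unit sphere of $e_1^\perp$, and put the two centers of each block at its base point $\pm\Delta v/2$. The resulting parameter belongs to $\Xi(\Delta)$.

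Consider one layer, whose labeling is a sign $\sigma$, and reveal all other labels. Sufficient statistics for $(\sigma,v)$ are
$$
G_1=b_1v+g_1,\qquad G_2=\sigma b_2v+g_2,
$$
where $g_1,g_2$ are independent standard Gaussian vectors in $e_1^\perp$, $0<b_1\le\Delta\sqrt{Bs}$ and $b_2=\Delta/\sqrt2$. The likelihood of $\sigma$ is an increasing function of $\|b_1G_1+\sigma b_2G_2\|$. The Bayes rule is therefore the sign of $\langle G_1,G_2\rangle$, and its error probability is
$$
\mathbb E\,\bar\Phi\big(b_2\langle v,G_1\rangle/\|G_1\|\big),
$$
where $\bar\Phi$ is the standard normal tail function.

The ratio $\langle v,G_1\rangle/\|G_1\|$ never exceeds $1$. If $p\ge3$, then with probability at least $c$ we have $\langle v,g_1\rangle\le0$, while the component of $g_1$ orthogonal to $v$ has squared norm at least $p/10$. In that event the ratio is at most $b_1\sqrt{10/p}$. The error probability is thus at least
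$$
c\exp\big(-C\min\{\Delta^2,Bs\Delta^4/p\}\big).
$$
For $p=2$, the same bound follows from $\Delta^2\le1+Bs\Delta^4/p$. Summing over the $Bu$ layers and using (10) proves the lemma. ∎

### A.3 Large blocks

Suppose that $q'\le m\le e^{q'/16}$. There is an $m\times q'$ matrix $F$ whose rows $f_a$ are unit vectors at mutual distance at least $1$ and for which $\|F\|_{op}^2\le Cm/q'$. Indeed, take independent entries $\pm1/\sqrt{q'}$. By Hoeffding's inequality, the distance condition fails with probability at most $m^2e^{-q'/8}/2\le1/2$. The norm condition fails with probability less than $1/2$ by the standard bound for sub-Gaussian matrices.

Let $A$ be a $p'\times q'$ matrix, $p'\ge q'$, with independent $N(0,1/p')$ entries, independent of $z$. Let $\mathcal A$ be the event that
$$
4\|A(f_a-f_b)\|\ge1\quad\text{for all }a\ne b,\qquad\text{and}\qquad\|AF^T\|_F^2\le4m .
$$
The bound $\mathbb P\{\chi^2_{p'}\le p'/16\}\le(e/16)^{p'/2}$ and Markov's inequality give $\mathbb P(\mathcal A)\ge1/2$.

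**Lemma 3.** *There is an absolute constant $q_0$ with the following property. If $q_0\le q\le m\le e^{(q-1)/16}$, $Bm\le k$ and*
$$
\min\{\Delta^2,\ Bms\Delta^4/(pq)\}\le c\log m,
$$
*then $\mathcal R(\Delta)\ge Bm/(64k)$.*

*Proof.* Take $q'=q-1$ and $p'=p-1$, and regard $A$ as a map into $e_1^\perp$. Put the centers of each block at its base point plus $4\Delta Af_a$. On $\mathcal A$, the parameter belongs to $\Xi(\Delta)$.

We first work without conditioning on $\mathcal A$. The first column of $X$ carries no information on $z$. Given $z$, the other $p'$ columns are independent $N(0,I+S_z)$ vectors, where
$$
S_z=\frac{16\Delta^2}{p'}F_zF_z^T .
$$
Here $F_z$ has rows $f_{z_i}$ for objects in the blocks and zero rows elsewhere, so $\|F_z\|_{op}^2\le CN/q$. Comparing with standard Gaussian columns gives
$$
I\le\max_z\frac{p'}2\big[\operatorname{tr}S_z-\log\det(I+S_z)\big]\le CN\min\Big\{\Delta^2,\frac{N\Delta^4}{pq}\Big\}. \tag{13}
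$$
For small $c$ and large $q_0$, the right side of (12) is at most $1/4$. Conditionally on $\mathcal A$, the probability in (12) is then at most $1/2$. Hence $\mathcal R(\Delta)\ge N/(16n)\ge Bm/(64k)$. ∎

### A.4 Completion of the proof

It suffices to prove $\mathcal R(\Delta)>\varepsilon$ whenever $\Delta^2$ is at most a small multiple of one of
$$
\log(1/\varepsilon),\qquad\sqrt{pr\kappa/n},\qquad\ell,\qquad\sqrt{pr\ell_*/n}.
$$

For the first quantity, Lemma 2 with $B=\lfloor k/2\rfloor$ gives $\mathcal R(\Delta)\ge(c_0/3)\sqrt\varepsilon>\varepsilon$, provided that $\varepsilon_0$ is small.

Next, take $B=\lceil4\varepsilon k/c_0\rceil$, which is at most $k/2$ for small $\varepsilon_0$. Then $c_0B/k\ge\varepsilon\max\{4,c_0e^\kappa\}$. Suppose that
$$
\Delta^4\le c\,\frac pn\min\{k,1/\varepsilon\}(1+\kappa).
$$
Then $Bs\Delta^4/p\le Cc(1+\kappa)$, and Lemma 2 gives $\mathcal R(\Delta)>\varepsilon$ for small $c$. This covers the second quantity, because $r=k=\min\{k,1/\varepsilon\}$ whenever $\kappa>0$. If $q<q_0$, the two cases just treated also cover the third and fourth quantities.

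Let $q\ge q_0$, enlarging $q_0$ so that $\lfloor e^{(q-1)/16}\rfloor\ge q$. For an integer $k'\in[q,k]$, apply Lemma 3 with
$$
m=\min\{k',\lfloor e^{(q-1)/16}\rfloor\},\qquad B=\lfloor k'/m\rfloor .
$$
It gives $\mathcal R(\Delta)\ge k'/(128k)$ whenever
$$
\min\{\Delta^2,\ k's\Delta^4/(pq)\}\le c\min\{q,\log k'\}.
$$
The choice $k'=k$ covers the third quantity. The choice $k'=\max\{q,\lceil256\varepsilon k\rceil\}$ covers the fourth, since then $k's/q\le Cn/r$ and $\min\{q,\log k'\}\ge c\ell_*$. ∎

## Appendix B. Proof of Theorem 3

Use the construction of Appendix A.3 with one block, $m=k$, $q'=q$, $p'=p$ and centers $\mu_a=4\Delta Af_a$. Then $N\ge n/4$. The prior in the theorem is this distribution conditioned on $\mathcal A$. Throughout, $o(1)$ refers to $k\to\infty$, uniformly in the other parameters.

### B.1 Tandem rules

It suffices to show, without conditioning on $\mathcal A$, that the error is at most $1/32$ with probability at most $1/20$. If $d>n/4$, this follows from (12) and (13). Assume $d\le n/4$, and put
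$$
\eta^2:=\frac{n\Delta^4}{pq^2}\le c .
$$
Given $z$, the columns of $X$ are independent $N(0,I+S_z)$ vectors, with $\|S_z\|_{op}\le C\eta\sqrt{n/p}$.

Write $XX^T=O\Lambda O^T$, where $\Lambda=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_n)$ and $O\in SO(n)$ has randomized column signs. The matrices $S_z$ are conjugate under permutations, so $\Lambda$ is independent of $z$. By (G3), with probability at least $1-2e^{-n/2}$,
$$
\lambda_1-\lambda_n\le C\sqrt{pn}. \tag{14}
$$
Fix such a $\Lambda$. Given $z$, the density of $O$ with respect to Haar measure is
$$
g(O)\propto\exp\big(\tfrac12\operatorname{tr}(KO\Lambda O^T)\big),\qquad K:=S_z(I+S_z)^{-1}.
$$
A tandem rule sees at most $\Lambda$ and the first $d$ columns $O_d$. The density of $O_d$ is $\bar g(O)=\int g(OQ)\,dQ$, where $Q$ is uniform on the subgroup $\operatorname{diag}(I_d,SO(n-d))$. The information about $z$ in $O_d$ is at most the average over $z$ of $H:=\int\bar g\log\bar g$.

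The logarithmic Sobolev inequality on $SO(n)$ with the Frobenius metric (Meckes, 2019, Chapter 5) states that
$$
H\le\frac Cn\int\frac{\|\nabla\bar g\|^2}{\bar g}.
$$
Identify tangent vectors at $O$ with skew-symmetric matrices by left translation. Then $\nabla\log g$ has entries $(O^TKO)_{ij}(\lambda_j-\lambda_i)/2$. The lower right block of $\nabla\bar g$, of order $n-d$, vanishes by invariance. Conjugation by $Q$ preserves the norm of the remaining entries. The Cauchy–Schwarz inequality therefore gives
$$
\int\frac{\|\nabla\bar g\|^2}{\bar g}\le\frac{(\lambda_1-\lambda_n)^2}2\,\mathbb E_g\|KO_d\|_F^2 .
$$
Let $\Pi$ project onto the range of $K$, which has dimension at most $q$. By (14),
$$
H\le C\eta^2\,n\,\mathbb E_g\|\Pi O_d\|_F^2. \tag{15}
$$

We next bound this expectation in terms of $H$. Under Haar measure, $O_d$ is distributed as the polar factor of an $n\times d$ standard Gaussian matrix $\Gamma$. Rotational invariance and (G3) give $\mathbb E[\Gamma\mid O_d]=tO_d$ with $t\ge\sqrt n-\sqrt d\ge\sqrt n/2$. By Jensen's inequality,
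$$
\mathbb E_{\rm Haar}\exp\big(n\|\Pi O_d\|_F^2/16\big)\le\mathbb E\exp\big(\|\Pi\Gamma\|_F^2/4\big)\le2^{dq/2}.
$$
The variational formula for relative entropy now gives $n\,\mathbb E_g\|\Pi O_d\|_F^2\le16(H+dq)$. Substituting into (15) and taking $c$ small, we obtain
$$
H\le C\eta^2dq=\frac{Cdn\Delta^4}{pq}\le Cc\,n\log k .
$$
Applying (12) conditionally on $\Lambda$ proves part 1 for any $\varepsilon_1\le1/32$.

If the data are centered before the components are computed, the same proof applies in the orthogonal complement of the constant vector.

### B.2 Conventional $k$-means

Fix $(\mu,z)$ in the support of the prior, so that $\|M\|_F^2\le Cn\Delta^2$. Put
$$
J:=\sqrt{pnk\log k},\qquad\zeta(y):=\|P_yE\|_F^2-pk .
$$
All the following bounds hold with probability $1-o(1)$.

A Gaussian union bound over the at most $k^n$ partitions gives
$$
\max_y\big|\,\|P_yX\|_F^2-pk-\zeta(y)\big|\le C(n\Delta^2+n\log k)\le(C\sqrt c+o(1))J. \tag{16}
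$$
At most $2^nk^{\varepsilon_1n}$ partitions have error at most $\varepsilon_1$. For each of them, $\|P_yE\|_F^2$ is $\chi^2_{pk}$. The chi-square tail bound gives
$$
\max_{\operatorname{err}(y,z)\le\varepsilon_1}\zeta(y)\le(C\sqrt{\varepsilon_1}+o(1))J. \tag{17}
$$
It remains to find a partition $y$ with $\zeta(y)\ge c_1J$, for an absolute constant $c_1>0$.

Let $y$ range over the support of the label prior. Let $g_a$ be the sum of the noise vectors of the non-free objects of cluster $a$. Let $T_a(y)$ be the sum over the $u$ free objects that $y$ labels $a$. Then
$$
\|P_yE\|_F^2=\sum_a\frac{\|g_a\|^2}{n_a}+2\sum_{i\text{ free}}\Big\langle\frac{g_{y_i}}{n_{y_i}},E_i\Big\rangle+\sum_a\frac{\|T_a(y)\|^2}{n_a}. \tag{18}
$$
The squared norms of the vectors $g_a/n_a$, and of their pairwise differences, are all of order $p/s$. Given the $g_a$, the middle term of (18) is a Gaussian process in $y$.

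By (11), the support contains at least $k^{N/4}$ labelings at mutual Hamming distance greater than $N/2$. Sudakov's inequality bounds the expected maximum of this process from below by a constant times
$$
\sqrt{Np/s}\,\sqrt{N\log k}\asymp J .
$$
The maximum has variance at most $CNp/s\le Cpk=o(J^2)$. Thus the middle term is at least $2c_1J$ at its maximizer $y^*$.

This maximizer depends on the free noise vectors only through their projections onto the span of the $g_a$. Keep only the components orthogonal to that span in the last term of (18). The first and last terms are then bounded below by a weighted chi-square sum with mean at least $pk-k^2$ and variance at most $Cpk$. Since $k^2=o(J)$, we obtain $\zeta(y^*)\ge c_1J$.

Choose $\varepsilon_1$ and $c$ small in terms of $c_1$, and then $k_0$ large. By (16) and (17), with probability at least $9/10$, the partition $y^*$ has a larger $k$-means objective $\|P_yX\|_F^2$ than every partition with error at most $\varepsilon_1$. This proves part 2. ∎
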